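# Entropic Gromov–Wasserstein Distances: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual form of the quadratic entropic Gromov–Wasserstein (EGW) distance is a convex program when $\kappa:=16\sqrt{M_4(\mu)M_4(\nu)}/\epsilon\le1$, where $M_4$ is the centered fourth moment and $\epsilon$ is the regularization parameter. We show that, for weighted finite point sets, this condition marks an exact computational threshold. For $\kappa\le1$, additive error $\delta\epsilon$ is attainable in time polynomial in the input size and $\log(1/\delta)$. If the bound $1$ is replaced by any $\kappa_0>1$, this high-accuracy problem is NP-hard, already in the plane. We also determine the size of the jump. For fixed $1<\kappa_0<\sqrt2$, we give an algorithm that works in all dimensions in time $\delta^{-1/2}$ times a polynomial in the input size and $\log(1/\delta)$. The exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis (SETH). The hard instances add distant atoms of very small mass to a nearly critical two-point distribution.

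## 1 Introduction

The Gromov–Wasserstein (GW) distance compares distributions on different spaces through the coupling that least distorts pairwise distances. In practice an entropic penalty is usually added [PCS16]. For the quadratic cost on Euclidean spaces, this gives
$$
\mathsf S_\epsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\,d\pi\otimes\pi+\epsilon\,\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu).
$$
Zhang, Goldfeld, Mroueh, and Sriperumbudur [ZGMS24] reduced this problem to minimizing a function $\Phi$ of a $d_x\times d_y$ matrix. Each evaluation of $\Phi$ is an entropic optimal transport (EOT) problem. Rioux, Goldfeld, and Kato [RGK23] proved that $\Phi$ is strictly convex if
$$
\epsilon>16\sqrt{M_4(\mu)M_4(\nu)}.\tag{1}
$$
In this regime, their accelerated method has global error $O(1/k^2)$ after $k$ EOT solves, up to the error of the inner solver. Both works are presented in [Gol].

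Condition (1) comes from the Cauchy–Schwarz inequality, and a slight loss of convexity need not make a problem difficult. One might therefore expect the constant $16$ to be improvable as a condition for efficient computation. We show that at high accuracy it is not, unless P = NP.

### 1.1 Contributions

Set $\kappa=16\sqrt{M_4(\mu)M_4(\nu)}/\epsilon$, and consider computing $\mathsf S_\epsilon$ within $\delta\epsilon$ for weighted finite point sets with $\kappa\le\kappa_0$.

| Regime | Dependence on $\delta$, up to polynomial factors in the input size |
|---|---|
| $\kappa_0\le1$ | $\operatorname{polylog}(1/\delta)$ |
| $\kappa_0>1$ | no $\operatorname{polylog}(1/\delta)$ algorithm unless P = NP, even for $d_x=d_y=2$ |
| $1<\kappa_0<\sqrt2$ | $\delta^{-1/2}\operatorname{polylog}(1/\delta)$; in unrestricted dimension, the exponent is optimal under SETH |

The first row is a routine consequence of [RGK23]. The other two are our results. We also construct planar instances with $\kappa\le1+2^{-n}$ and polynomially many atoms for which $\Phi$ has $2^n$ separate wells.

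The lower bounds rest on one construction. A symmetric two-point law at $\kappa=1$ makes $\Phi$ flat to second order in one direction. Distant atoms can then shape the landscape while adding almost nothing to the fourth moments. The radial term in the dual cost separates these atoms into shells, whose contributions to $\Phi$ add up and can be designed independently.

### 1.2 Literature review

Convergent EGW solvers for more general costs appear in [HFV26, MRP26, RMPG26]. NP-hardness of unregularized GW between finite metric spaces was proved by Breitung, Gervens, and Pörzgen [BGP26] and by Soh [Soh26]. Such results transfer to EGW when the entropic term is smaller than the gap in the reduction. To our knowledge, no hardness result was available near (1).

An analogous threshold is known for Ising models with a spectral constraint [Kun23, GKK24]. Pardalos and Vavasis [PV91] showed that one concave direction makes quadratic programming NP-hard.

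Our planar reduction uses a version, written in terms of node potentials, of the counting networks of Zadeh [Zad73] and Disser and Skutella [DS19]. Encoding Partition by two perturbed copies of such a network is the idea of [DS19]. Representing a parabola by iterated folding is familiar from [Yar17]. The new steps are the realization of networks as nearly convex EGW instances, and the trigonometric construction that gives the exact exponent.

### 1.3 Organization and notation

Section 2 gives background, Section 3 states the theorems, and Section 4 presents the construction. Proofs are in Section 5.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\mathbf e_j$ for the coordinate vectors. All measures are finitely supported. Since $\mathsf S_\epsilon$ is translation invariant, we take them to be centered, and set $M_4(\mu)=\int\|x\|^4d\mu$.

## 2 Background and Preliminaries

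### 2.1 Duality for EGW

Rescaling both spaces preserves $\kappa$ and $\mathsf S_\epsilon/\epsilon$ if $\epsilon$ is rescaled accordingly. We thus normalize $\epsilon=16$, so that $\kappa=\sqrt{M_4(\mu)M_4(\nu)}$. For $B\in\mathbb R^{d_x\times d_y}$, put
$$
r_B(x,y)=\tfrac14\|x\|^2\|y\|^2+x^\top By,\qquad F(B)=\max_{\pi\in\Pi(\mu,\nu)}\int r_B\,d\pi-\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu).
$$
The duality theorem of [ZGMS24] states that
$$
\tfrac1{16}\mathsf S_{16}(\mu,\nu)=\min_B\Psi(B),\qquad\Psi(B):=\tfrac1{16}\mathsf S^1+\tfrac12\|B\|^2-F(B),
$$
where $\mathsf S^1=\int\|x-x'\|^4d\mu^{\otimes2}+\int\|y-y'\|^4d\nu^{\otimes2}-4\int\|x\|^2\|y\|^2d\mu\otimes\nu$. In the original notation, $16\Psi(B)=\mathsf S^1+\Phi(B/2)$.

Let $\pi_B$ attain $F(B)$. By [RGK23, Proposition 2 and Corollary 5], $F$ is smooth, with
$$
\nabla F(B)=\int xy^\top d\pi_B,\qquad0\le D^2F(B)[U,U]\le\int(x^\top Uy)^2d\pi_B\le\kappa\|U\|^2.\tag{2}
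$$
In particular, minimizers of $\Psi$ have norm at most $\sqrt\kappa$.

### 2.2 Finite entropic optimal transport

For two measures of equal mass and a reward $r$, call $\max_\pi\sum\pi(r-\log\pi)$, taken over couplings, the *transport value*. It differs from $F$ only by the marginal entropies. We use four standard facts.

- **(T1)** Adding a *separable* function $f(x)+g(y)$ to $r$ shifts the value by the integral of that function and preserves the optimizer.
- **(T2)** The optimizer has the form $\pi(x,y)=e^{r(x,y)-\varphi(x)-\psi(y)}$.
- **(T3)** A nonnegative matrix whose marginals have total $\ell^1$ error $t$ is within $2t$ in $\ell^1$ of a coupling [AWR17, Lemma 7]. Also, $|a\log a-b\log b|\le2\sqrt{|a-b|}$ on $[0,1]$. Thus, with $N$ atoms and total mass at most one, deleting mass $t$ and repairing the marginals changes the objective by $O(t\|r\|_\infty+N^2\sqrt t)$.
- **(T4)** By data processing, merging atoms with identical rewards preserves $F$, and merging repeated points preserves $\mathsf S_\epsilon$.

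### 2.3 Computational model

An instance $I$ of $\mathrm{EGW}(\kappa_0)$ consists of rational atoms, rational weights, and a rational $\epsilon>0$, with $\kappa\le\kappa_0$. Its bit length is $|I|$. Given a rational $\delta\in(0,1/2]$, the task is to output a number within $\delta\epsilon$ of $\mathsf S_\epsilon(\mu,\nu)$.

Algorithms are deterministic. SETH [IP01] asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$.

## 3 The Computational Threshold

We begin with the upper bounds, in which the dimensions are part of the input.

**Theorem 1 (Algorithms).**

1. $\mathrm{EGW}(1)$ is solvable in time $\operatorname{poly}(|I|,\log(1/\delta))$.
2. For fixed $\kappa_0<\sqrt2$, $\mathrm{EGW}(\kappa_0)$ is solvable in time $\delta^{-1/2}\operatorname{poly}(|I|,\log(1/\delta))$.

Unless P = NP, the first guarantee extends to no larger constant.

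**Theorem 2 (Location of the threshold).** For every $\kappa_0>1$, $\mathrm{EGW}(\kappa_0)$ with $d_x=d_y=2$ and $\delta$ given in binary is NP-hard. It remains so on instances with $\kappa\le1+2^{-N_0}$, where $N_0$ is the total number of atoms.

Moreover, for every $n$ there is a planar instance with $O(n^2)$ atoms and $\kappa\le1+2^{-n}$ for which a sublevel set of $\Phi$ has at least $2^n$ connected components.

The second guarantee has the optimal exponent.

**Theorem 3 (Size of the jump).** Assume SETH. For all $\kappa_0>1$, $\gamma\in(0,1/2)$, and $C\ge1$, there is a $d$ such that $\mathrm{EGW}(\kappa_0)$ with $(d_x,d_y)=(2,d)$ cannot be solved in time $O(|I|^C\delta^{-1/2+\gamma})$.

**Remark (Nonconvexity and hardness).** If $\mu=\nu$ is uniform on $\{\pm\kappa^{1/4}\}$, then $\Psi(b)=b^2/2-\log\cosh(\sqrt\kappa\,b)$ up to a constant. Convexity can therefore fail for every $\kappa>1$. This example is easy to minimize, however, whereas Theorems 2 and 3 constrain all algorithms.

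**Remark (The rate $1/k^2$).** The method of [RGK23] takes $O(\delta^{-1/2})$ steps under (1). Once polynomial overhead is allowed, this dependence on $\delta$ is unnecessary under (1). By Theorems 1 and 3, it is the correct dependence immediately outside (1), assuming SETH.

## 4 From Circuits to Dual Landscapes

A *circuit* $\mathcal C$ with $m$ inputs is a finite directed multigraph without isolated vertices, drawn as follows. Its vertices are distinct points $v=(i_v,j_v)\in\mathbb Z^2$ with $i_v+j_v$ even. The head $e^+$ and tail $e^-$ of each edge differ by $(\pm1,\pm1)$.

Each edge has a weight $w_e>0$, a bias $q_e\in(-1,1)$, an offset $c_e\in\mathbb R$, and an input vector $a_e\in\mathbb R^m$. The *energy* of the circuit at $s\in\mathbb R^m$ is
$$
F_{\mathcal C}(s)=\min_\psi\sum_ew_e\big(\log\cosh U_e+q_eU_e\big),\qquad U_e=\psi_{e^+}-\psi_{e^-}+c_e+\langle a_e,s\rangle,
$$
where $\psi$ ranges over real functions on the vertices. Write $F^0_{\mathcal C}$ for the same minimum with $|U_e|$ in place of $\log\cosh U_e$. The *slope*, *width*, and *cost* are
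$$
\lambda(\mathcal C)=\max_e\|a_e\|,\qquad\omega(\mathcal C)=\max_v|j_v|,\qquad\operatorname{cost}(\mathcal C)=\lambda(\mathcal C)^2\omega(\mathcal C)^4\sum_ew_e.
$$
The next result inserts circuit energies into $\Psi$, at a price in $\kappa$ proportional to their cost.

**Proposition 4 (Realization).** Fix $m$. Let $P$ be sufficiently large, $N,L\le P$, and $\theta\in[1/P,1/2]$. Put
$$
\beta=P^{-10},\qquad\lambda_0=\sqrt{\tfrac{1-\theta}{1-\beta}},\qquad h(t)=(1-\beta)\log\cosh(\lambda_0t).
$$
Let $(\mathcal C_l)$ be a nonempty family of circuits with $m$ inputs, at most $N$ vertices and edges in total, and lattice coordinates bounded by $N$ in absolute value. Suppose that
$$
|c_e|\le P,\qquad P^{20}\le\lambda(\mathcal C_l)\le e^{\sqrt L},\qquad\tau:=\sum_l\operatorname{cost}(\mathcal C_l)\le10^{-8}.
$$
Define
$$
\mathcal E(s)=\tfrac12\|s\|^2-h(s_1)-\sum_lF_{\mathcal C_l}(s),
$$
and let $B(s)\in\mathbb R^{2\times(m+1)}$ have first row $(\beta\mathbf e_1+s,0)$ and second row zero. Then there are centered $\mu$ on $\mathbb R^2$ and $\nu$ on $\mathbb R^{m+1}$, with at most $2N+16$ atoms in total and $\kappa\le1+10^6\tau$, and a constant $\Gamma$, such that:

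1. $\Psi(B)\ge\Psi(B(s))$ whenever $B$ and $B(s)$ agree in the first $m$ entries of the first row;
2. $|\Psi(B(s))-\Gamma-\mathcal E(s)|\le e^{-L/4}$ for $\|s\|\le P^{-11}$;
3. $|\mathsf S_{16}(\mu,\nu)/16-\Gamma-\min_{\mathbb R^m}\mathcal E|\le e^{-L/4}$.

The measures and $\Gamma$ are given by explicit elementary formulas. Item 3 and the bound on $\kappa$ survive rounding the atoms and weights to $O(L)$ bits.

We apply this to two kinds of circuits. The first creates exponentially many wells.

**Lemma 5 (Folding circuit).** Let $c_1,\dots,c_n$ be positive integers with $c_i\ge\sum_{j>i}c_j$, and let $Z(c)=\{\sum_i\sigma_ic_i:\sigma\in\{\pm1\}^n\}$. In polynomial time one can construct a one-input circuit with $O(n^2)$ vertices and edges, coordinates $O(n)$, slope $1$, and $w_e,|c_e|\le4\sum_ic_i$, such that
$$
F^0_{\mathcal C}(u)=\tfrac12\Big(u^2-\operatorname{dist}(u,Z(c))^2+\sum_ic_i^2\Big).
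$$

The second creates an oscillation. Its cost does not grow with the number of periods, which is what yields the exponent $1/2$.

**Lemma 6 (Cosine circuit).** Let $f_\zeta(u)=u^2/2+\zeta(\cos u-1)$, where $|\zeta|\le10^{-3}$. Let $\alpha>0$ and $\xi\in\mathbb R^m\setminus\{0\}$, and let $R,L$ be positive integers with $L$ sufficiently large. There is an explicit circuit with $O(RL^2)$ vertices and edges, coordinates at most $2R$, $|c_e|\le R+L$, slope $\|\xi\|/(4R)$, and cost $O(L\alpha\|\xi\|^2)$, and an explicit constant $\Gamma_{\mathcal C}$, such that
$$
\begin{aligned}
F_{\mathcal C}(s)-\Gamma_{\mathcal C}&\le\alpha f_\zeta(\langle\xi,s\rangle)&&\text{for all }s,\\
F_{\mathcal C}(s)-\Gamma_{\mathcal C}&\ge(1-O(e^{-L}))\,\alpha f_\zeta(\langle\xi,s\rangle)&&\text{if }|\langle\xi,s\rangle|\le R.
\end{aligned}
$$
The implied constants are absolute.

## 5 Proofs

### 5.1 Proof of Theorem 1

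We use the ellipsoid method in the following form [GLS88, Theorem 4.3.13]. A convex function with an approximate value oracle can be minimized to $b$ bits in oracle-polynomial time over a convex body with a membership oracle and known inner and outer balls.

This first lets us evaluate $F(B)$ in polynomial time. Within its affine hull, the transport polytope contains a ball of radius $2^{-\operatorname{poly}(|I|)}$ about $\mu\otimes\nu$. To define the objective on the whole affine hull, replace $t\log t$ below $2^{-b}$ by its tangent at $2^{-b}$. On the polytope, this changes each term by at most $2^{-b}$.

If $\kappa\le1$, then $\Psi$ is convex by (2) and has a minimizer in the unit ball. This proves item 1.

For item 2, we may assume $1<\kappa\le\kappa_0$. We find a family of parallel hyperplanes on which $\Psi$ is convex. The matrix $T_\mu=M_4(\mu)^{-1}\int\|x\|^2xx^\top d\mu$ is positive semidefinite with trace one. Let $t_1\ge t_2$ be its two largest eigenvalues, with $t_2=0$ in dimension one, and put $\eta=\kappa_0^{-2}-1/2>0$. Compute a rational unit vector $v$ with
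$$
T_\mu\preceq(t_2+\eta)\mathrm{Id}+(t_1-t_2)vv^\top.
$$
Any unit vector works if $t_1-t_2\le\eta$, and otherwise an approximate top eigenvector does. Choose $v'$ likewise for $\nu$.

Suppose $\|U\|=1$ and $v^\top Uv'=0$. Then $\|U^\top v\|^2+\|Uv'\|^2\le1$. By symmetry, assume $\|U^\top v\|^2\le1/2$. It follows that $\operatorname{tr}(U^\top T_\mu U)\le(t_1+t_2)/2+\eta\le\kappa_0^{-2}$. For every coupling $\pi$,
$$
\int(x^\top Uy)^2d\pi\le\Big(M_4(\nu)\int\|U^\top x\|^4d\mu\Big)^{1/2}\le\kappa\sqrt{\operatorname{tr}(U^\top T_\mu U)}\le1.
$$
By (2), $\Psi$ is convex on each hyperplane $v^\top Bv'=a$.

For each $a$ in a grid of $[-2,2]$ with mesh at most $\sqrt\delta$, minimize $\Psi(avv'^\top+U)$ within $\delta/2$, over $v^\top Uv'=0$ and $\|U\|\le2$. Return the least value. At a global minimizer $\nabla\Psi=0$, and $D^2\Psi\preceq\mathrm{Id}$ everywhere. Moving the minimizer to the nearest grid hyperplane therefore increases $\Psi$ by at most $\delta/2$. ∎

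### 5.2 Proof of Proposition 4

**Step 1: The measures.** We describe an atom of $\mu$ by $(z,t)$ with $t\ge z^2$. It stands for the two points $(z,\pm\sqrt{t-z^2})$, which share its mass equally. An atom $(y,t')$ of $\nu$, with $y\in\mathbb R^m$, is interpreted in the same way. At $B(s)$, with $b=\beta\mathbf e_1+s$, the reward is
$$
r=tt'/4+z\langle b,y\rangle.
$$
By (T4), each pair of points can be treated as one atom when evaluating $F(B(s))$. The atoms form *blocks*, and each block has the same mass under $\mu$ and $\nu$.

*The core.* Let $g=2\sqrt{\lambda_0\beta}$. For $\sigma,\sigma'=\pm1$, take
$$
(z,t)=\big(\sigma\sqrt{\lambda_0},\ \lambda_0+g(1+\sigma)\big),\qquad(y,t')=\big(\sigma'\sqrt{\lambda_0}\,\mathbf e_1,\ \lambda_0+g(1-\sigma')\big),
$$
each of mass $(1-\beta)/2$. The reward is $\lambda_0\sigma\sigma's_1$ plus a separable function independent of $s$. The transport value of this block is thus $h(s_1)$ plus a constant.

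*The circuit blocks.* Reversing an edge and negating $q_e,c_e,a_e$ preserves the energy, so assume $i_{e^+}=i_{e^-}+1$. Let $(i_e,j_e)$ be the midpoint of $e$, and put $\sigma_e=j_{e^+}-j_{e^-}$.

Order the circuits by increasing $\omega\sqrt\lambda$. For the $l$th circuit, put $\rho=30\omega\sqrt\lambda+5lP$. Its vertices give atoms of $\mu$, and its edges give atoms of $\nu$:
$$
\begin{aligned}
z_v&=10\sqrt\lambda\,j_v-\bar z,&t_v&=\rho^2+\rho i_v,\\
y_e&=10\sqrt\lambda\,j_e\mathbf e_1+\frac{\sigma_ea_e}{5\sqrt\lambda}-\bar y,\qquad&t'_e&=\rho^2+\rho i_e+\frac{8(c_e-\beta a_{e,1})}{\rho}.
\end{aligned}
$$
The masses are the marginals of the matrix $\pi^0$ whose nonzero entries are $\pi^0(e^\pm,e)=w_e(1\mp q_e)/2$. The constants $\bar z,\bar y$ center the block.

Here $|z_v|,\|y_e\|\le21\omega\sqrt\lambda$, while $\sqrt{t_v}$ and $\sqrt{t'_e}$ lie in $[\rho-P,\rho+P]$. The atoms are therefore well defined and have norm at most $31\omega\sqrt\lambda$.

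Write $I=i_v-i_e$ and $J=j_v-j_e$. Completing squares shows that $r$ differs by a separable function from
$$
\tilde r(v,e)=-\tfrac{\rho^2}8\big(I^2-\tfrac14\big)-50\lambda b_1\big(J^2-\tfrac14\big)+2I(c_e-\beta a_{e,1})+2J\sigma_e\langle a_e,b\rangle.\tag{3}
$$
The separable function is affine in $s$, with gradient $O(\lambda\omega^2)$.

Call the pairs $(e^\pm,e)$ *allowed*. On them $\tilde r=\pm V_e$, where $V_e=c_e+\langle a_e,s\rangle$. Since $\pi^0$ is positive on all allowed pairs, Lagrange duality gives the transport value for $\tilde r$, restricted to these pairs, as
$$
\min_\varphi\ \sum_v\mu_v\varphi_v+\sum_ew_e\log\frac{e^{V_e-\varphi_{e^+}}+e^{-V_e-\varphi_{e^-}}}{w_e}=F_{\mathcal C_l}(s)-\sum_ew_eq_eV_e+\sum_ew_e\log\frac2{w_e}.
$$
The equality follows by substituting $\varphi=-2\psi$. By (T1), the restricted value for $r$ is
$$
F_{\mathcal C_l}(s)+\langle\ell_l,s\rangle+\Gamma_l,\qquad\|\ell_l\|=O\Big(\lambda\omega^2\sum_ew_e\Big),\tag{4}
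$$
with explicit $\ell_l$ and $\Gamma_l$. The quantities $\lambda\omega^2\sum_ew_e$ sum to at most $\tau P^{-20}$ over all circuits.

*The shift blocks.* The circuits have total mass at most $\tau P^{-40}$, so the remaining mass $\beta'$ lies in $[\beta/2,\beta]$. Let $\ell=\beta\mathbf e_1-\sum_l\ell_l$, which has norm at most $2\beta$. Add two blocks, each with one atom of mass $\beta'/2$ on either side:
$$
z=1,\quad y=\ell/\beta',\quad t=t'=4P^2;\qquad\qquad z=-1,\quad y=-\ell/\beta',\quad t=t'=16P^2.
$$
Their values sum to $\langle\ell,s\rangle$ plus a constant.

Both measures are centered. Their fourth moments receive at most $1-\theta+O(P^{-5})$ from the core, $256P^{-6}$ from the shift blocks, and $31^4\tau$ from the circuits. Hence
$$
M_4(\mu),\,M_4(\nu)\le1-\theta/2+10^6\tau.\tag{5}
$$

**Step 2: Removing the other entries of $B$.** In this step, $x$ and $y$ denote full points. If $U$ vanishes in the first $m$ entries of its first row, then
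$$
(x^\top Uy)^2\le\|U\|^2\big(x_2^2\|y\|^2+x_1^2y_{m+1}^2\big).
$$
The fourth moments of $x_2$ and $y_{m+1}$ are at most $10^6\tau+O(P^{-6})\le0.02$. By Cauchy–Schwarz, (5), and (2), $\Psi$ is convex in these directions.

The symmetries of the measures make $\Psi$ invariant under negating the second row of $B$, and under negating its last column. Averaging over the four resulting sign changes proves item 1.

**Step 3: The blocks decouple.** Assume $\|b\|\le2$. The blocks occupy intervals of norms separated by gaps of at least $P$. Cut at one such gap. Let $x,y$ be inner atoms of $\mu,\nu$, and let $x',y'$ be outer atoms, with norms $\rho_1,\rho_2\ge1$.

The radial term contributes at least $P^2\rho_1\rho_2/4$ to $r(x,y)+r(x',y')-r(x,y')-r(x',y)$. The bilinear term contributes at least $-8\rho_1\rho_2$. By (T2), the optimizer satisfies
$$
\pi(x,y')\pi(x',y)\le e^{-2L}\pi(x,y)\pi(x',y').
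$$
The masses crossing the cut in the two directions are equal. Summing the inequality shows that each is at most $e^{-L}$.

All rewards, and $N$, are bounded by $e^{O(\sqrt L)}$. By (T3), the transport value is the sum of the block values up to an error $e^{-L/3}$.

**Step 4: Only allowed pairs matter.** Assume $\|s\|\le P^{-11}$, and consider one circuit block. Then $b_1\ge\beta/2$, $\|b\|\le2\beta$, and $\beta\lambda\ge P^{10}$. On allowed pairs, $|\tilde r|\le2\beta\lambda/P$. On any other pair, the parity condition gives $M:=\max(|I|,|J|)\ge3/2$, so (3) yields
$$
\tilde r\le-25\beta\lambda(M^2-\tfrac14)+8M\beta\lambda\le-38\beta\lambda.
$$

Let $\pi$ be the optimizer of the block, and suppose that it gives mass $p$ to a pair that is not allowed. Decompose the circulation $\pi-\pi^0$ into at most $N^2$ simple alternating cycles, each agreeing with it in sign. Some cycle through this pair has weight at least $p/N^2$.

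On the increasing pairs of this cycle, $\pi\ge p/N^2$. Its decreasing pairs are allowed, because $\pi^0$ is positive there. Multiplying (T2) around the cycle gives
$$
(p/N^2)^N\le\frac{\prod_{\rm incr}\pi}{\prod_{\rm decr}\pi}\le\exp(-38\beta\lambda+2N\beta\lambda/P)\le e^{-\beta\lambda}.
$$
Thus $p\le e^{-L}$. Deleting all such pairs and repairing the marginals must be done within the allowed pairs. To do so, subtract from $\pi$ every cycle of the decomposition that contains a pair that is not allowed. The result is a coupling on allowed pairs within $N^3e^{-L}$ of $\pi$ in $\ell^1$. By the continuity estimate in (T3), the block values equal (4) up to a total error $e^{-L/3}$.

The linear terms in $s$ sum to $\beta s_1$, which cancels the linear term of $\|b\|^2/2$. Collecting the constants in $\Gamma$ proves item 2, with error $O(e^{-L/3})$.

**Step 5: Localization and rounding.** Let $\tilde F_l(s)$ be the unrestricted value of the $l$th circuit block minus $\langle\ell_l,s\rangle+\Gamma_l$. Define $\tilde{\mathcal E}$ as $\mathcal E$, with $\tilde F_l$ in place of $F_{\mathcal C_l}$. Steps 2 and 3 and the bound on the norm of minimizers give
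$$
\min\Psi=\Gamma+\min_{\|b\|\le2}\tilde{\mathcal E}+O(e^{-L/3}).
$$
Both $\sum_l\tilde F_l$ and $\sum_lF_{\mathcal C_l}$ are $O(P^{-20})$-Lipschitz on $\mathbb R^m$. Since $h(t)\le(1-\theta)t^2/2$, both $\tilde{\mathcal E}(s)-\tilde{\mathcal E}(0)$ and $\mathcal E(s)-\mathcal E(0)$ are at least
$$
\|s\|^2/(2P)-O(P^{-20})\|s\|.
$$
Their minimizers therefore lie in $\|s\|\le P^{-11}$, where Step 4 applies. This proves item 3, with error $O(e^{-L/3})$.

Finally, round the atoms and weights to precision $e^{-2L}$, keeping total mass one. By (T3), applied to the definition of $\mathsf S_{16}$, its value changes by at most $e^{-L+O(\sqrt L)}$. The centered moments change by no more than this, which the slack in (5) absorbs. ∎

### 5.3 Proof of Lemma 5

Put $u_0=u$ and $u_i=|u_{i-1}|-c_i$. The set $Z(c)$ is the union of $c_1+Z(c_2,\dots,c_n)\subset[0,\infty)$ and its reflection. By induction, $\operatorname{dist}(u,Z(c))=|u_n|$. Summing the identities $u_i^2=u_{i-1}^2-2c_i|u_{i-1}|+c_i^2$ shows that the desired energy is
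$$
H_c(u)=\sum_ic_i|u_{i-1}|.
$$
This function is $(\sum_ic_i)$-Lipschitz.

Consider variables $p_i,p_i'$ for $0\le i\le n$, with $p_0-p_0'=u$. For $i\ge1$, require the four quantities
$$
p_i+c_i-p_{i-1},\qquad p_i+c_i-p'_{i-1},\qquad p_{i-1}-p_i',\qquad p'_{i-1}-p_i'
$$
to be nonnegative, and charge $c_i/2$ per unit of each. With $v_i=p_i-p_i'$, the total charge is $\sum_ic_i(v_i+c_i)$. A sequence $(v_i)$ with $v_0=u$ is attainable exactly when $v_i\ge|v_{i-1}|-c_i$ for all $i$.

By backward induction, the least charge after stage $i$ is $H_{(c_{i+1},\dots,c_n)}(v_i)$. Indeed, this function is $c_i$-Lipschitz, so taking $v_i$ as small as possible is optimal. The linear program thus has value $H_c(u)$.

Its constraint graph is planar. To see this, place $p_i,p_i'$ on opposite sides of the origin at distance $i+1$, on the horizontal axis for even $i$ and the vertical axis for odd $i$. The edges form nested rhombi and a diagonal of the innermost one.

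A planar graph on $O(n)$ vertices has a visibility representation on an $O(n)\times O(n)$ grid, computable in linear time [TT86]. In it, vertices are disjoint horizontal segments and edges are noncrossing vertical segments. Introduce a variable at each grid point of these segments. Put each original constraint on one unit edge of its vertical segment, and impose equality across all other unit edges. The map $(a,b)\mapsto(a+b,a-b)$ then gives a graph on the required lattice.

The Lagrange multipliers of this program form a flow with total supply at most the sum of the unit charges, $2\sum_ic_i$. A basic optimal flow is supported on a forest, so its entries obey the same bound. We can therefore replace each constraint by a penalty of $4\sum_ic_i$ per unit of violation without changing the value.

Each edge now contributes a function of $U_e$ that vanishes at zero and is linear and positive on either side. It has the form $w_e(|U_e|+q_eU_e)$, with $|q_e|<1$ and $w_e\le4\sum_ic_i$. ∎

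### 5.4 Proof of Theorem 2

The NP-complete Partition problem asks whether given positive integers $b_1,\dots,b_n$ admit signs with $\sum_i\sigma_ib_i=0$. Put
$$
A=\sum_ib_i,\qquad c_i=2A\,3^{n-i},\qquad c_i'=c_i+b_i.
$$
Both sequences satisfy the hypothesis of Lemma 5. Distinct points of $Z(c)$ are at least $4A$ apart, and passing from $c$ to $c'$ moves each point by at most $A$. Hence $Z(c)$ and $Z(c')$ meet exactly when a partition exists. Both sets consist of integers, so
$$
D(u)=\tfrac12\big(\operatorname{dist}(u,Z(c))^2+\operatorname{dist}(u,Z(c'))^2\big)
$$
has minimum $0$ if a partition exists, and at least $1/4$ otherwise.

Take the two folding circuits. Let $N=O(n^2)$ bound their total size and their coordinates, and take $N$ larger than a suitable constant depending on $\kappa_0$. Set
$$
X=4N\sum_ic_i',\qquad\Xi=100X,\qquad P=10^{10}2^{5N}X^2N^4,
$$
$$
\theta=1/P,\qquad\lambda=P^{20},\qquad L=\lceil(20\log P)^2\rceil,\qquad\Delta=\frac{\theta\,\Xi^2}{2\lambda^2}.
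$$
Multiply all offsets by $\Xi$, all input coefficients by $\lambda$, and all weights by $\Delta/\Xi$. The original weights sum to at most $X$, so
$$
\tau\le50X^2N^4/P\le10^{-8}2^{-5N}.
$$
Proposition 4 applies with $m=1$. In polynomial time, it yields a planar instance with at most $5N$ atoms and $\kappa\le1+2^{-5N}$.

Define
$$
D_0(t)=(1-\theta)t^2/2-h(t),\qquad\text{so that}\quad0\le D_0(t)\le t^4.\tag{6}
$$
With $u=\lambda s/\Xi$, we have $\Delta u^2=\theta s^2/2$. Since $0\le|U|-\log\cosh U\le\log2$, Lemma 5 gives an explicit constant $\Gamma'$ with
$$
\big|\mathcal E(s)-\Gamma'-D_0(s)-\Delta D(u)\big|\le\Delta/100\qquad\text{for all }s.\tag{7}
$$
The interval $|u|\le X$ contains $Z(c)\cup Z(c')$, and on it $D_0(s)\le(\Xi X/\lambda)^4\le\Delta/100$. Also $e^{-L/4}\le\Delta/100$.

Consequently, $\mathsf S_{16}/16-\Gamma-\Gamma'$ is at most $0.03\Delta$ if a partition exists, and at least $0.23\Delta$ otherwise. Accuracy $\delta=\Delta/100$, which has polynomial bit length, distinguishes the two cases.

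For the last assertion, use the same construction with $c_i=c_i'=3^{n-i}$, without rounding. Then $D$ vanishes at $2^n$ points and is at least $1$ at the midpoints between consecutive ones. All these points correspond to $|s|\le P^{-11}$. By (7) and items 1 and 2 of Proposition 4, the set $\{\Psi\le\Gamma+\Gamma'+\Delta/2\}$ contains $B(s)$ for each zero. It misses the hyperplane $B_{11}=\beta+s$ for each midpoint, and so has at least $2^n$ components. ∎

### 5.5 Proof of Lemma 6

We write $f_\zeta$ as an infimal convolution, and realize each factor by a bundle of parallel edges.

**Step 1: Splitting $f_\zeta$.** Let $G_\zeta(V)=\max_u\{f_\zeta(u)-(u-V)^2\}$. The unique maximizer solves $u+\zeta\sin u=2V$, which defines a bijection between $u$ and $V$. The function $G_\zeta$ is even, with $G_\zeta(0)=0$, $G_\zeta'=2(u-V)$, and $G_\zeta''\ge1$. Note that $G_0(V)=V^2$.

The definition gives $f_\zeta(u)=\min_V\{G_\zeta(V)+(u-V)^2\}$. With $M=4R-1$, this becomes
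$$
f_\zeta(u)=\min_{V_0+\dots+V_M=u}\Big\{G_\zeta(V_0)+M\sum_{i=1}^MG_0(V_i)\Big\}.\tag{8}
$$
For $|u|\le R$, the minimizer has $|V_0|\le R$ and $|V_i|\le1$ for $i\ge1$.

**Step 2: Writing $G_\zeta$ as a mixture.** The equation for $u$ is Kepler's equation. Its classical solution in Bessel functions [Wat44, §17.2] is $u=2V+\sum_{l\ge1}\frac2lJ_l(-l\zeta)\sin2lV$. Therefore
$$
G_\zeta''(V)=2+8\sum_{l\ge1}J_l(-l\zeta)\cos2lV.
$$
Since $\int\operatorname{sech}^2t\,dt=2$ and $\int\cos(2lt)\operatorname{sech}^2t\,dt=2\pi l/\sinh\pi l$, we obtain
$$
G''_\zeta(V)=\int g(t)\operatorname{sech}^2(V-t)\,dt,\qquad g(t)=1+\sum_{l\ge1}\frac{4\sinh\pi l}{\pi l}J_l(-l\zeta)\cos2lt.
$$
By $|J_l(x)|\le|x/2|^l/l!$, the $l$th coefficient of $g$ is at most $(e^{\pi+1}|\zeta|/2)^l\le30^{-l}$ in absolute value. Thus $1/2\le g\le2$ on $\mathbb R$, and $g$ is bounded and analytic on $|\operatorname{Im}t|\le1$.

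Consider a function that is analytic and decays uniformly in this strip, with $L^1$ norm at most $C$ on each horizontal line. The trapezoidal rule with step $1/L$ integrates it with error at most $2C/(e^{2\pi L}-1)$ [TW14, Theorem 5.1]. For large $L$, it follows that, uniformly in $V$,
$$
\Big|G_\zeta''(V)-\frac1L\sum_{t\in\mathbb Z/L}g(t)\operatorname{sech}^2(V-t)\Big|\le e^{-L}.
$$
For $\rho\ge1$, define the even function
$$
\hat G_{\zeta,\rho}(V)=\frac{1-e^{-L}}L\sum_{t\in\mathbb Z/L,\ |t|\le\rho+L}g(t)\big(\log\cosh(V-t)-\log\cosh t\big).
$$
Its second derivative lies in $[0,G_\zeta'']$ everywhere. On $[-\rho,\rho]$ it is at least $(1-O(e^{-L}))G_\zeta''$, because the omitted terms contribute $O(e^{-2L})$. Integrating twice from zero gives
$$
(1-O(e^{-L}))\,G_\zeta^{[\rho]}\le\hat G_{\zeta,\rho}\le G_\zeta\quad\text{on }\mathbb R.\tag{9}
$$
Here $G^{[\rho]}_\zeta$ equals $G_\zeta$ on $[-\rho,\rho]$ and continues along its tangents outside.

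**Step 3: The circuit.** Take the lattice cycle of length $4R$ with vertices $(0,0)$, $(2R,0)$, and, for $0<i<2R$, the points $(i,\pm1)$ for odd $i$ and $(i,\pm2)$ for even $i$. Replace each edge by a bundle of parallel edges directed along the cycle, with zero bias and input vector $\xi/(4R)$.

Choose the weights and offsets so that, up to additive constants, one bundle contributes $\alpha\hat G_{\zeta,R}$ and each of the other $M$ contributes $\alpha M\hat G_{0,1}$. As $\psi$ varies, the arguments of these functions range over all tuples with sum $\langle\xi,s\rangle$.

The upper bound follows from (8) and (9). For $|u|\le R$, replacing the functions in (8) by $G_\zeta^{[R]}$ and $G_0^{[1]}$ preserves their values and derivatives at the minimizer. By convexity it preserves the minimum, so (9) also gives the lower bound.

There are $O(RL^2)$ edges, of total weight $O(\alpha R^2L)$. The width is at most $2$ and the slope is $\|\xi\|/(4R)$, which gives the stated cost. ∎

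### 5.6 Proof of Theorem 3

We construct an almost flat valley that passes through an encoding of every truth assignment, and add a small penalty for violated clauses.

By SETH, choose $k$ such that $k$-SAT has no $O(2^{(1-\gamma)n})$ algorithm. Let $m\ge2$ be a constant, to be fixed at the end. Implied constants may depend on $k$ and $m$, but exponents written $O_k(1)$ or $O_{k,C}(1)$ do not depend on $m$. We take $n$ sufficiently large.

A formula has at most $(2n+1)^k$ distinct clauses. Pad its variables and divide them into $m$ blocks, each with $K=2^{\lceil n/m\rceil}$ assignments, labeled $0,\dots,K-1$. Set
$$
L=n^3,\qquad P=K^{3k+6},\qquad\theta=K^{-1/m},\qquad\vartheta=\theta^2,
$$
$$
\Omega_0=P^{21},\qquad\Omega_1=K^2\Omega_0,\qquad\Omega_{j+1}=\frac{40K}{\vartheta}\,\Omega_j\ \ (j\ge1),\qquad\Delta=\frac1{P\Omega_m^2}.
$$
Then
$$
1/\Delta\le K^{2m+O_k(1)}.\tag{10}
$$
Write $u_j=\Omega_js_j$, and let $\mathcal B=\{s:|u_j|\le40K\text{ for }1\le j\le m\}$.

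Fix a constant integer $r\ge4$ with $\vartheta^r\le\Delta/K$. Let $\chi(v)$ be the degree-$r$ Taylor polynomial of $\arcsin$, evaluated at $\sin v$. It is an odd trigonometric polynomial. The Taylor coefficients of $\arcsin$ are nonnegative, so
$$
|\chi(v)|\le\min(|v|,2)\quad\text{for all }v,\qquad\chi(v)=v+O(|v|^r)\quad\text{for }|v|\le1.
$$

**Step 1: Flattening the core.** The function $D_0$ in (6) is even and increases with $|t|$. Let $T_0(s)$ be its degree-$r$ Taylor polynomial at zero, evaluated at $s'=\chi(\Omega_0s_1)/\Omega_0$. Since $|s'|\le\min(|s_1|,2/\Omega_0)$,
$$
D_0(s_1)\ge D_0(s')=T_0(s)+O(\Omega_0^{-r}).
$$
On $\mathcal B$ we have $|\Omega_0s_1|\le40/K$, and so $|s'-s_1|=O(K^{-r})$. Therefore
$$
D_0(s_1)-T_0(s)\ge-o(\Delta)\ \text{ everywhere},\qquad|D_0(s_1)-T_0(s)|=o(\Delta)\ \text{ on }\mathcal B.\tag{11}
$$

**Step 2: The valley.** For $1\le j<m$, put $v_j=\Omega_js_{j+1}=\vartheta u_{j+1}/(40K)$ and
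$$
T_j(s)=\Omega_j^{-2}\big(-\vartheta\chi(v_j)\sin u_j+\tfrac12\vartheta^2\sin^2u_j\big).
$$
Then
$$
\tfrac12s_{j+1}^2+T_j(s)=\frac{(\chi(v_j)-\vartheta\sin u_j)^2+v_j^2-\chi(v_j)^2}{2\Omega_j^2}\ge0.\tag{12}
$$
If $u_{j+1}=40K\sin u_j$, then $v_j=\vartheta\sin u_j$, and (12) is $O(\vartheta^r)=o(\Delta)$.

**Step 3: The penalty.** Draw independent $Y_j\sim\operatorname{Bin}\big(K^3,\sin^2(u_j/(20K))\big)$, and give block $j$ the assignment $\min(\lfloor Y_j/K^2\rfloor,K-1)$. Let $W(s)$ be the expected number of violated clauses. Define
$$
T=-T_0+(1-\theta)\sum_{j=1}^{m-1}T_j+\Delta W,
$$
and
$$
\begin{aligned}
\mathcal G(s)&=\tfrac{1-\theta}2\|s\|^2-h(s_1)+T(s)\\
&=D_0(s_1)-T_0(s)+(1-\theta)\sum_{j=1}^{m-1}\big(\tfrac12s_{j+1}^2+T_j(s)\big)+\Delta W(s).
\end{aligned}
$$
If the formula is unsatisfiable, then $W\ge1$ everywhere. By (11) and (12),
$$
\inf_{\mathbb R^m}\mathcal G\ge(1-o(1))\Delta.\tag{13}
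$$

Suppose instead that the block assignments $(a_1,\dots,a_m)$ satisfy it. Put
$$
\bar u_j=20K\arcsin\sqrt{(a_j+1/2)/K}\in[0,10\pi K].
$$
Set $u_m=\bar u_m$. Working backward, choose $u_j\in[\bar u_j-\pi,\bar u_j+\pi]$ with $40K\sin u_j=u_{j+1}$. This is possible because each chosen value has absolute value at most $40K$. The resulting $s$ lies in $\mathcal B$.

The success probability of $Y_j$ is within $\pi/(20K)<1/(4K)$ of $(a_j+1/2)/K$. By Chebyshev's inequality, block $j$ receives $a_j$ with probability at least $1-4/K$. Hence $W(s)\le4m(2n+1)^k/K=o(1)$, and
$$
\min_{\mathcal B}\mathcal G\le o(\Delta).\tag{14}
$$

**Step 4: Realizing $\mathcal G$.** The function $T$ is an even trigonometric sum, so it equals a constant plus $\sum_l\gamma_l\cos\langle\xi_l,s\rangle$ with $\xi_l\ne0$. Its terms are of three kinds.

- $T_0$ gives $O(1)$ terms. Their frequencies are bounded integer multiples of $\Omega_0\mathbf e_1$. Their coefficients are $O(\Omega_0^{-4})$, since $D_0$ vanishes to fourth order.
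- $T_j$ gives $O(1)$ terms with coefficients $O(\vartheta\Omega_j^{-2})$. Their frequencies are $2\Omega_j\mathbf e_j$ and $\Omega_j(\mathbf e_j\pm i\mathbf e_{j+1})$ for $1\le i\le r$.
- The probability of violating one clause is a trigonometric polynomial in at most $k$ of the variables $u_j/(10K)$, of degree at most $K^3$ in each, with values in $[0,1]$. Thus $\Delta W$ gives $O(n^kK^{3k})$ terms, with $|\gamma_l|\le2\Delta$ and $\Omega_1/(10K)\le\|\xi_l\|\le kK^2\Omega_m$.

With $R=4kK^3$, it follows that
$$
\|\xi_l\|\ge\Omega_0,\qquad\max_{s\in\mathcal B}|\langle\xi_l,s\rangle|\le R,\qquad\sum_l|\gamma_l|\|\xi_l\|^2=O(\vartheta+n^kK^{-2})=O(\theta^2).
$$
We may discard coefficients of size $O(e^{-L})$, as this changes $T$ uniformly by $o(\Delta)$.

For each remaining term, apply Lemma 6 with $\alpha_l=10^3|\gamma_l|$ and $\zeta_l=-10^{-3}\operatorname{sign}\gamma_l$. The matrix $Q=\sum_l\alpha_l\xi_l\xi_l^\top$ has trace $O(\theta^2)\le\theta/2$. By Cholesky factorization, write $\theta\,\mathrm{Id}-Q$ as a sum of $m$ matrices $\alpha\xi\xi^\top$ with $\|\xi\|=\Omega_0$. Apply Lemma 6 to these as well, with $\zeta=0$. They too satisfy $|\langle\xi,s\rangle|\le R$ on $\mathcal B$.

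Over all the circuits, the functions $\alpha f_\zeta(\langle\xi,s\rangle)$ sum to $\theta\|s\|^2/2-T(s)+T(0)$. Lemma 6 therefore gives an explicit constant $\Gamma'$ with
$$
\mathcal E-\Gamma'\ge\mathcal G\ \text{ on }\mathbb R^m,\qquad\mathcal E-\Gamma'\le\mathcal G+O(e^{-L})\ \text{ on }\mathcal B.\tag{15}
$$

We check the hypotheses of Proposition 4. The total size is $O(n^kK^{3k+3}L^2)\le P$, and the coordinates and offsets are at most $P$. The slopes lie between $\Omega_0/(4R)\ge P^{20}$ and $2^{O(n)}\le e^{\sqrt L}$. The total cost is $O(L\theta)=o(1)$. We obtain an instance in dimensions $(2,m+1)$ with $\kappa\le1+o(1)\le\kappa_0$.

**Step 5: Running time.** Since $e^{-L/4}=o(\Delta)$, equations (13)–(15) and Proposition 4 show that $\mathsf S_{16}/16-\Gamma-\Gamma'$ is at most $\Delta/4$ for satisfiable formulas and at least $3\Delta/4$ otherwise. Any rational $\delta\in[\Delta/16,\Delta/8]$ distinguishes them.

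The coefficients of $W$ are found by expanding the binomial probabilities clause by clause. All other numbers are given by elementary formulas or geometrically convergent series, and are needed to $O(L)$ bits. The construction time and $|I|$ are thus $K^{O_k(1)}$.

By (10), an algorithm with running time $O(|I|^C\delta^{-1/2+\gamma})$ would decide the formula in time
$$
K^{(1-2\gamma)m+O_{k,C}(1)}.
$$
For a sufficiently large constant $m$, this is $O(2^{(1-\gamma)n})$, contradicting the choice of $k$. The theorem follows with $d=m+1$. ∎

## 6 Concluding Remarks

Among conditions of the form $\epsilon\ge c\sqrt{M_4(\mu)M_4(\nu)}$, the value $c=16$ is the smallest that permits polynomial-time computation of EGW to high accuracy, unless P = NP. Under SETH, the optimal accuracy exponent in unrestricted dimension is $1/2$ for every $c\in(8\sqrt2,16)$.

The lower bounds use nonuniform weights and atoms far from the origin, both of which (1) permits. They do not address supports that stay bounded relative to $\epsilon^{1/4}$. The NP-hardness concerns superpolynomially small errors, which Theorem 1 shows is unavoidable near the threshold unless P = NP. We have not determined the exact exponent for $\kappa_0\ge\sqrt2$, or in the plane.
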